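# A Threshold for Bayes Risk Consistency of Voted Kernel Perceptron Rules with a Fixed Bandwidth

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A recursive rule is studied in which each observation adds a fixed kernel to the discrimination function of its own class and subtracts $a$ times this kernel from that of the class predicted for it. The successive decision functions then vote. The kernel is radial, strictly decreasing near the origin, and positive definite with full spectrum, e.g., Gaussian. For $a\neq1$, weak and strong Bayes risk consistency for all distributions are both equivalent to $a>1$. The boundary value $a=1$ gives the voted kernel perceptron. It is shown to be strongly consistent whenever the nonzero posterior probabilities are bounded away from zero, and for all distributions if a fixed fraction of the labels is randomized. No bandwidth, gain, or penalty tends to zero.**

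## I. Introduction

Two kinds of recursive kernel rules have been known since the 1960s. Rules of the first kind accumulate a kernel at every observation (see, e.g., Wolverton and Wagner [16]). For such a rule, Greblicki and Pawlak [11] gave necessary and sufficient conditions for distribution-free Bayes risk consistency (BRC) and showed that weak and strong BRC coincide. Their conditions exclude a constant bandwidth.

Rules of the second kind keep the kernel fixed and correct their own errors. This is the potential function method of Aizerman, Braverman, and Rozonoer [1], now called the kernel perceptron. Freund and Schapire [9] let its successive decision functions vote. Their bounds are expressed through margins and do not yield BRC when the classes overlap. The theory of convex surrogate losses does not yield it either. The perceptron loss is minimized by the zero function for every distribution and is not classification calibrated (see Bartlett *et al.* [3]).

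Consistency with a fixed kernel has been obtained for other losses. It has been based on vanishing penalties (Steinwart [14], Ying and Zhou [17]), on decreasing gains (Lei *et al.* [13]), or on averaged least squares recursions (Dieuleveut and Bach [7]).

In this paper we join the two kinds of rules by one parameter $a$. The value $a=0$ gives the recurrence of [11] with a constant bandwidth, and $a=1$ gives the perceptron. For the kernels specified in Section II, the voted rule is strongly BRC for all distributions if $a>1$, and fails even on a two-point distribution if $a<1$. At $a=1$ it is strongly BRC provided that the nonzero posterior probabilities are bounded away from zero. In that case the vote frequencies converge to the posterior probabilities themselves. Neither densities nor smoothness are assumed. To our knowledge, BRC of the voted perceptron has not been established before for overlapping classes in a nonparametric setting.

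## II. Classification Rule

Let $(\theta,X)$ take values in $\{1,\dots,M\}\times R^d$, $M\ge2$. Let $\mu$ be the distribution of $X$, let $r_m(x)=P\{\theta=m\mid X=x\}$, and let $R^*=1-E\max_m r_m(X)$ be the Bayes risk. The learning sequence $V_n=\{(\theta_1,X_1),\dots,(\theta_n,X_n)\}$ consists of independent copies of $(\theta,X)$.

Fix $a\ge0$. Starting from $W_{m,0}\equiv0$, put

$$W_{m,n}(x)=W_{m,n-1}(x)+\left[I_{\{\theta_n=m\}}-aI_{\{\varphi_{n-1}(X_n)=m\}}\right]K(x-X_n),\tag{1}$$

where $\varphi_n(x)$ is the smallest $m$ maximizing $W_{m,n}(x)$. The vote frequencies are

$$v_{m,n}(x)=\frac1n\sum_{i=0}^{n-1}I_{\{\varphi_i(x)=m\}},\tag{2}$$

and the rule $\psi_n$ assigns $x$ to the smallest $m$ maximizing $v_{m,n}(x)$. Both (1) and (2) are computed in one pass. For $a=1$, the functions in (1) change only after an error. If also $M=2$, then $\psi_n$ is the one-epoch voted perceptron of [9], up to conventions on ties and on the first and last vote.

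Let $L_n=P\{\psi_n(X)\ne\theta\mid V_n\}$. The rule is weakly BRC if $L_n\to R^*$ in probability, and strongly BRC if the convergence is almost sure. The abbreviation a.e. refers to $\mu$.

We impose two conditions on the kernel. The first is

$$K(x)=\int e^{it\cdot x}\Lambda(dt),\tag{3}$$

where $\Lambda$ is a symmetric probability measure whose support is $R^d$. Thus $K$ is continuous and positive definite, and $|K|\le K(0)=1$. The second is

$$K(x)=H(\|x\|),\quad H\text{ strictly decreasing on }[0,\rho],\tag{4}$$

for some $\rho>0$, the norm being Euclidean.

For $a\ge1$ we write

$$q_m(x)=\frac1a\left(r_m(x)+\frac{a-1}{M}\right).\tag{5}$$

The vector $q(x)$ is a probability vector with the same maximizing classes as $r(x)$, and $q=r$ for $a=1$. Some results concern distributions for which there is $c>0$ such that

$$P\{0<r_m(X)<c\}=0,\quad m=1,\dots,M.\tag{6}$$

## III. Main Result

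*Theorem 1:* Let the kernel satisfy (3) and (4). Let either $a>1$ and the distribution of $(\theta,X)$ be arbitrary, or $a=1$ and the distribution satisfy (6). Then

$$\sum_{m=1}^M\int|v_{m,n}(x)-q_m(x)|\,\mu(dx)\to0\quad\text{almost surely}\tag{7}$$

and

$$L_n\to R^*\quad\text{almost surely.}\tag{8}$$

*Theorem 2:* Let the kernel satisfy (3), and let $0\le a<1$. There is a two-point distribution satisfying (6) for which $R^*=0$ and $\liminf L_n>0$ almost surely.

*Corollary 1:* Let the kernel satisfy (3) and (4). For $a\ne1$, the following are equivalent:

a) the rule is weakly BRC for all distributions;

b) the rule is strongly BRC for all distributions;

c) $a>1$.

If only distributions satisfying (6) are admitted, then for every $a\ge0$ both a) and b) are equivalent to $a\ge1$.

*Corollary 2:* Let the kernel satisfy (3) and (4), let $a=1$, and fix $0<\epsilon<1$. Suppose that each label of the learning sequence is replaced, independently and with probability $\epsilon$, by a uniformly drawn class. Then the rule is strongly BRC for all distributions of $(\theta,X)$.

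The next theorem shows that voting cannot be omitted.

*Theorem 3:* Let the kernel satisfy (3), and let $a=1$. For every distribution,

$$\frac1n\sum_{i=0}^{n-1}P\{\varphi_i(X)\ne\theta\mid V_i\}\to1-\sum_{m=1}^MEr_m^2(X)\quad\text{almost surely,}\tag{9}$$

and $\limsup L_n\le3R^*$ almost surely.

The limit in (9) is the asymptotic risk of the nearest neighbor rule (Cover and Hart [5]). It exceeds $R^*$ whenever two nonzero posterior probabilities differ on a set of positive measure. Thus the individual perceptrons perform, on average, like the nearest neighbor rule, while under the assumptions of Theorem 1 their vote attains the Bayes risk.

Conditions (3) and (4) hold for $\exp(-\|x\|^2)$, $\exp(-\|x\|)$, and $(1+\|x\|^2)^{-1}$. They are preserved when $K(x)$ is replaced by $K(x/h)$ with any fixed $h>0$.

Condition (6) places no restriction on $\mu$. It holds for separable classes, under uniform label noise of any level, and for positive continuous posterior probabilities on a compact support. It fails, e.g., for two distinct normal class densities. We do not know whether the unmodified rule with $a=1$ is BRC without (6). This is the only case left undecided by Corollary 1.

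Two earlier ideas are closest to ours. Gelfand *et al.* [10] observed that, on a finite training set, the averaged decisions of a perceptron reproduce the moments of the data. Babichev and Bach [2] proposed averaging the predictions of constant gain recursions for smooth losses. They identified the limit with the regression for universal kernels, presupposing that the iterates settle to a stationary distribution. Step 2 below is a moment argument of this kind. It gives only weak convergence of the votes in $L_2(\mu)$, which does not imply BRC, since the votes might oscillate more and more rapidly in $x$. The main task is to exclude such oscillations. We do this by comparing an energy inequality with an energy equality, in the spirit of the monotonicity method for nonlinear equations (see Evans [8]).

## IV. Proof of Theorems

### Sufficiency

Let $a\ge1$. For $R^M$-valued functions write

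$$\langle u,f\rangle=\int u\cdot f\,d\mu,\qquad\|u\|_1=\sum_m\int|u_m|\,d\mu,$$

and let $L_2$ be the Hilbert space with this inner product. By (5) and the usual bound for plug-in rules (see Devroye *et al.* [6]),

$$0\le L_n-R^*\le a\|v_n-q\|_1.\tag{10}$$

Hence (7) implies (8). In Corollary 2, the randomized labels have posterior probabilities $(1-\epsilon)r_m+\epsilon/M$, which satisfy (6). Inequality (10) holds with these in place of $q_m$ and with the factor $1/(1-\epsilon)$. It therefore suffices to prove (7). Theorem 3 is obtained on the way.

*Step 1. An energy inequality.* Let $e(m)$ be the $m$th unit vector of $R^M$, and let

$$y(m)=\frac1a\left[e(m)+\frac{a-1}{M}(1,\dots,1)\right].$$

This is a probability vector, and $E\{y(\theta)\mid X\}=q(X)$. Put

$$\tau_n=\varphi_{n-1}(X_n),\qquad\xi_n=y(\theta_n)-e(\tau_n),\qquad\zeta_n(x)=\xi_nK(x-X_n),$$

$$U_n=\zeta_1+\dots+\zeta_n,\qquad s_n(x)=e(\varphi_n(x)).$$

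Then $|\xi_n|^2\le2$ and $v_n=(s_0+\dots+s_{n-1})/n$. Since $aU_{m,n}-W_{m,n}$ does not depend on $m$, the class $\varphi_n(x)$ maximizes $U_{m,n}(x)$.

Let $\mathcal H$ be the product of $M$ copies of the reproducing kernel Hilbert space of $K$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|_K$. It is a separable space of bounded continuous functions, and

$$(f,\xi K(\cdot-z))=\xi\cdot f(z),\qquad\|\xi K(\cdot-z)\|_K=|\xi|.$$

Define the gaps

$$D_{m,n}(x)=\max_kU_{k,n}(x)-U_{m,n}(x)\ge0,$$

and let $\lambda_n=y(\theta_n)\cdot D_{n-1}(X_n)\ge0$. Then $(U_{n-1},\zeta_n)=-\lambda_n$, so that

$$\|U_n\|_K^2+2\sum_{i=1}^n\lambda_i=\sum_{i=1}^n|\xi_i|^2\le2n.\tag{11}$$

It follows that $\lambda_n\le\sqrt2\|U_{n-1}\|_K\le2\sqrt n$ and $\lambda_1+\dots+\lambda_n\le n$. Summation by parts gives

$$\sum_n\lambda_n^2/n^2\le2\sum_n\lambda_nn^{-3/2}\le2\sum_nn^{-3/2}.$$

The averages of martingale differences $\Delta_n$ with $\sum E\Delta_n^2/n^2<\infty$ tend to zero almost surely (see Hall and Heyde [12]). Since $E\{\lambda_n\mid V_{n-1}\}=\langle q,D_{n-1}\rangle$, (11) yields

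$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\left(2\langle q,D_{i-1}\rangle-|\xi_i|^2\right)\le0\quad\text{almost surely.}\tag{12}$$

*Step 2. Weak convergence of the votes.* Define a bounded operator $T:L_2\to\mathcal H$ by

$$Tu=\int u(z)K(\cdot-z)\,\mu(dz),\quad\text{so that}\quad(Tu,f)=\langle u,f\rangle.$$

By (3),

$$\|Tu\|_K^2=\sum_m\int\left|\int e^{it\cdot z}u_m(z)\,\mu(dz)\right|^2\Lambda(dt).$$

The inner integrals are continuous in $t$, and $\Lambda$ has full support. Therefore $T$ is one-to-one.

We have $E\{\zeta_n\mid V_{n-1}\}=T(q-s_{n-1})$. Thus $U_n-nT(q-v_n)$ is a martingale with bounded increments. By Lemma 1 (see the Appendix) and the Borel–Cantelli lemma, its norm is $o(n)$ almost surely. Together with (11), this gives $T(q-v_n)\to0$. The sequence $v_n$ is bounded in $L_2$, and $q$ is its only possible weak cluster point. Hence

$$v_n\to q\quad\text{weakly in }L_2,\text{ almost surely.}\tag{13}$$

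For $a=1$, the left side of (9) is $1-\langle v_n,r\rangle$, and (9) follows. Next, let $m^*(x)$ be a Bayes decision. If $\psi_n(x)\ne m^*(x)$, then $v_{m^*(x),n}(x)\le1/2$. Consequently,

$$L_n-R^*\le2\int\left(1-v_{m^*(x),n}(x)\right)\mu(dx)\to2R^*.$$

This proves Theorem 3.

*Step 3. A stationary limit.* From now on, the assumptions of Theorem 1 are in force. Let

$$A_m=\{x:q_m(x)>0\},\qquad\mu_m(dx)=q_m(x)\mu(dx).$$

In both cases of the theorem there is $c>0$ such that

$$q_m\ge c\quad\text{a.e. on }A_m,\quad m=1,\dots,M.\tag{14}$$

Choose nested finite Borel partitions $\mathcal P_1=\{R^d\},\mathcal P_2,\dots$ that generate the Borel sets. For $n\ge1$ and every cell $C$ of these partitions, put

$$\delta_n=\max_mU_{m,n}-\max_mU_{m,n-1},\qquad\gamma_n(m,C)=\int_CD_{m,n}\,d\mu_m.$$

Then $|\delta_n|\le1$ and, with $\gamma_0=0$,

$$\gamma_n(m,C)-\gamma_{n-1}(m,C)=\int_C(\delta_n-\zeta_{m,n})\,d\mu_m.\tag{15}$$

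We regard $\omega_n=(X_n,\theta_n,\tau_n,s_n,\delta_n,\gamma_n)$ as a point of

$$\Omega=R^d\times\{1,\dots,M\}^2\times\mathcal S\times\mathcal B\times\Gamma.$$

Here $\mathcal S\subset L_2$ consists of the functions whose values are probability vectors, and $\mathcal B$ of the real measurable functions bounded in modulus by 1, identified when equal a.e. Both carry the weak $L_2(\mu)$ topology and are compact and metrizable. The set $\Gamma$ consists of the nonnegative arrays $\gamma(m,C)$ that are additive under subdivision of $C$ and vanish when $\mu_m(C)=0$. It carries the product topology. Thus $\Omega$ is a Polish space.

For a bounded continuous $w$ on $R^d\times\{1,\dots,M\}^2$, the function

$$\bar w(s)=\sum_{m,m'}\int w(x,m,m')\,r_m(x)s_{m'}(x)\,\mu(dx)$$

is continuous on $\mathcal S$. For a bounded continuous $b$ on $\Omega^{k+1}$, the strong law for martingale differences gives

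$$\frac1n\sum_{j=k+1}^nb(\omega_{j-k},\dots,\omega_j)\left[w(X_{j+1},\theta_{j+1},\tau_{j+1})-\bar w(s_j)\right]\to0\tag{16}$$

almost surely. On a Polish space, finite signed measures are determined by a countable family of bounded continuous functions. Let $w$, and $b$ for each $k\ge0$, range over such families.

*Fix a realization of the learning sequence* for which (12), (13), and all these relations (16) hold, and for which the empirical distributions of the $X_i$ are tight. Almost every realization has these properties. Suppose that (7) fails for it, i.e., that for some $\epsilon_0>0$,

$$\|v_n-q\|_1\ge\epsilon_0\quad\text{on a subsequence.}\tag{17}$$

Put $\omega_i=\omega_1$ for $i\le0$. Let $Q_n$ be the distribution on $\Omega^{\mathbb Z}$ of $(\omega_{J+i})_{i\in\mathbb Z}$, where $J$ is uniform on $\{1,\dots,n\}$. Since $\gamma_j(m,C)\le\langle q,D_j\rangle$, (12) shows that every coordinate of $Q_n$ is tight. By Prokhorov's theorem (see Billingsley [4]), $Q_n$ converges weakly, along a further subsequence of that in (17), to a shift invariant probability measure $Q$.

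In the rest of this step and in Steps 4–6, $X_i,\theta_i,\tau_i,s_i,\delta_i,\gamma_i$ denote the coordinates under $Q$, and $\xi_i,\zeta_i$ are the same functions of them as before. Expectations and the words "almost surely" refer to $Q$, and $\mathcal F_i=\sigma(\omega_j,\,j\le i)$. The limit has four properties.

(A) Given $\mathcal F_i$, the triple $(X_{i+1},\theta_{i+1},\tau_{i+1})$ has the distribution $r_m(x)s_{m',i}(x)\mu(dx)$. This follows from (16). In particular, the $X_i$ are independent with distribution $\mu$, and $E\{\zeta_{i+1}\mid\mathcal F_i\}=T(q-s_i)$.

(B) Equality (15) holds almost surely for every integer index. Indeed, it defines a closed set whose $Q_n$ probability tends to 1.

(C) $2E\sum_m\gamma_0(m,R^d)\le E|\xi_1|^2$. This follows from (12), since $2\sum_m\gamma_0(m,R^d)-|\xi_1|^2$ is continuous and bounded below.

(D) Almost surely, $s_{m,i}=0$ a.e. outside $A_m$. Indeed, $\int_{R^d\setminus A_m}s_m\,d\mu$ is continuous on $\mathcal S$, and its expectation is zero by (13).

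Under $Q$, the values of $s_i$ are so far only known to be probability vectors. We shall show that, outside the atoms of $\mu$, they are again unit vectors.

*Step 4. The limiting gaps.* Let $C_k(x)$ be the cell of $\mathcal P_k$ containing $x$. For a fixed array $\gamma_i$, the ratios

$$\gamma_i(m,C_k(x))/\mu_m(C_k(x)),\qquad k=1,2,\dots,$$

with $0/0=0$, form a nonnegative martingale with respect to $\mu_m$. It converges a.e. on $A_m$. Let $G_{m,i}(x)$ be its limit if $x\in A_m$ and a finite limit exists, and zero otherwise. This is a jointly measurable function of $\gamma_i$ and $x$. Fatou's lemma and (C) give

$$2E\langle q,G_0\rangle\le E|\xi_1|^2.\tag{18}$$

Therefore, by (14),

$$E\|G_0\|_1\le1/c.\tag{19}$$

This is the only use of (14).

Divide (15) by $\mu_m(C)$, take $C=C_k(x)$, and let $k\to\infty$. The martingale convergence theorem shows that, almost surely,

$$G_{m,i}-G_{m,i-1}=\delta_i-\zeta_{m,i}\quad\text{a.e. on }A_m.\tag{20}$$

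Let $\mathcal U$ be the linear space of bounded $u\in L_2$ such that $\sum_mu_m=0$ a.e. and $u_m=0$ a.e. outside $A_m$. By (D), $q-s_i\in\mathcal U$. Put

$$g_l=\zeta_1+\dots+\zeta_l,\qquad\bar s_l=(s_0+\dots+s_{l-1})/l.$$

Since $\delta_i$ does not depend on $m$, (20) implies that, almost surely,

$$\langle u,g_l\rangle=\langle u,G_0-G_l\rangle\quad\text{for all }u\in\mathcal U.\tag{21}$$

By (A),

$$E\|g_l\|_K^2=lE|\xi_1|^2+2\sum_{i=0}^{l-1}E\langle q-s_i,g_i\rangle.$$

Using (21) and stationarity, we obtain

$$\frac1lE\|g_l\|_K^2=E|\xi_1|^2+2E\langle q-\bar s_l,G_0\rangle-2E\langle q-s_0,G_0\rangle.\tag{22}$$

By (19), all terms are finite, and $E\|g_l\|_K^2\le c_1l$ with $c_1=2+4/c$.

On the other hand,

$$g_l=lT(q-\bar s_l)+N_l,\qquad N_l=\eta_1+\dots+\eta_l,\tag{23}$$

where the $\eta_i=\zeta_i-T(q-s_{i-1})$ are bounded stationary martingale differences. Hence $E\|T(q-\bar s_l)\|_K^2=O(1/l)$.

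The shift acts as a unitary operator on the square integrable $L_2$-valued random variables. By von Neumann's mean ergodic theorem, $\bar s_l$ converges in mean square in the norm of $L_2$. Since $T$ is one-to-one, the limit is $q$. Thus

$$E\|\bar s_l-q\|_1\to0\quad\text{as }l\to\infty.\tag{24}$$

For every $j$ and every $t>0$, stationarity gives

$$E|\langle q-\bar s_l,G_j\rangle|\le tE\|q-\bar s_l\|_1+\sum_mE\int G_{m,0}I_{\{G_{m,0}>t\}}\,d\mu.$$

From (19) and (24) we conclude that

$$\sup_jE|\langle q-\bar s_l,G_j\rangle|\to0\quad\text{as }l\to\infty.\tag{25}$$

*Step 5. An energy equality.* We claim that

$$\frac1lE\|g_l\|_K^2\to0\quad\text{as }l\to\infty.\tag{26}$$

By (23) and (21),

$$\frac1lE\|g_l\|_K^2=E\langle q-\bar s_l,G_0-G_l\rangle+\frac1lE(N_l,g_l).$$

The first term tends to zero by (25). It remains to show that $E(N_l,g_l)=o(l)$.

We first verify that $\eta_1$ lies almost surely in the closure of $T\mathcal U$. Let $f\in\mathcal H$ be orthogonal to $T\mathcal U$. Testing it with

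$$u=(e(m)-e(m'))(f_m-f_{m'})I_{A_m\cap A_{m'}},$$

we find that $f_m=f_{m'}$ a.e. on $A_m\cap A_{m'}$. The components of $\xi_1$ sum to zero. By (A) and (D), almost surely $\xi_{m,1}=0$ unless $X_1\in A_m$. Hence $(f,\zeta_1)=\xi_1\cdot f(X_1)=0$ almost surely. Since $\mathcal H$ is separable, $\zeta_1$ lies in the closure of $T\mathcal U$, and so does $\eta_1$.

Given $\epsilon>0$, we can therefore choose an orthogonal projection $\Pi$ onto a finite-dimensional subspace of $T\mathcal U$ such that $E\|\eta_1-\Pi\eta_1\|_K^2\le\epsilon^2$. Write

$$(N_l,g_l)=(N_l-\Pi N_l,g_l)+(N_l,\Pi g_l).$$

By orthogonality of martingale differences and the Cauchy–Schwarz inequality,

$$E|(N_l-\Pi N_l,g_l)|\le\epsilon\sqrt{c_1}\,l.$$

The range of $\Pi$ has an orthonormal basis $Tu^{(1)},\dots,Tu^{(k)}$ with $u^{(j)}\in\mathcal U$. By (21), the coordinates of $\Pi g_l$ in this basis are $\langle u^{(j)},G_0-G_l\rangle$. Thus, by (19), $E\|\Pi g_l\|_K$ is bounded in $l$. Hölder's inequality and Lemma 1 now give

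$$E|(N_l,\Pi g_l)|\le\left(E\|N_l\|_K^4\right)^{1/4}\left(E\|\Pi g_l\|_K\right)^{1/2}\left(E\|g_l\|_K^2\right)^{1/4}=O(l^{3/4}).$$

Since $\epsilon$ is arbitrary, (26) holds.

Letting $l\to\infty$ in (22) and using (25) and (26), we arrive at

$$E|\xi_1|^2=2E\langle q,G_0\rangle-2E\langle s_0,G_0\rangle.$$

Comparison with (18) shows that $E\langle s_0,G_0\rangle\le0$. Both functions are nonnegative. Hence, almost surely,

$$s_{m,0}(x)G_{m,0}(x)=0\quad\text{a.e.},\quad m=1,\dots,M.\tag{27}$$

*Step 6. Absence of ties.* Fix $m\ne m'$. Put

$$A=A_m\cap A_{m'},\qquad F_i(x)=G_{m',i}(x)-G_{m,i}(x),\qquad\beta_i=\xi_{m,i}-\xi_{m',i}.$$

We show that

$$Q\{F_0(x)=0\}=0\tag{28}$$

for almost every $x\in A$ that is not an atom of $\mu$.

Let $Z_x$ be the countable set of values that $K(x-X)$ takes with positive probability, and let

$$B_x=\{z\in A:K(x-z)\notin Z_x\}.$$

By Lemma 2, we may assume that $\mu(B_x)>0$. By (20) and Fubini's theorem, we may also assume that, almost surely,

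$$F_j(x)-F_0(x)=\sum_{k=1}^j\beta_kK(x-X_k),\qquad j\ge1.\tag{29}$$

Consider the events $J_i=\{X_i\in B_x,\ \beta_i\ne0\}$. If $a>1$, then $\tau_i=m$ implies $\beta_i\le1/a-1<0$. If $a=1$, then $\tau_i=m$ and $\theta_i=m'$ imply $\beta_i=-2$. In both cases (A) gives

$$Q\{J_i\mid\mathcal F_{i-1}\}\ge\int_{B_x}q_{m'}s_{m,i-1}\,d\mu.$$

By (24), the averages of the right side converge in mean to $\int_{B_x}q_{m'}q_m\,d\mu>0$. The sum of the conditional probabilities is therefore infinite almost surely. By Lévy's conditional Borel–Cantelli lemma [12], almost surely some $J_i$, $i\ge1$, occurs.

Now fix $j\ge i$ and numbers $b_1,\dots,b_j$ with $b_i\ne0$. The event

$$X_i\in B_x,\qquad\sum_{k=1}^jb_kK(x-X_k)=0$$

has probability zero. Indeed, given the $X_k$ with $k\ne i$, it requires $K(x-X_i)$ to take one prescribed value lying outside $Z_x$. The vector $(\beta_1,\dots,\beta_j)$ has only finitely many possible values. Hence, by (29), almost surely on $J_i$ we have $F_j(x)\ne F_0(x)$ for all $j\ge i$.

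Thus, almost surely, the stationary sequence $F_j(x)$ returns to its initial value only finitely often. By Poincaré's recurrence theorem, almost surely on $\{F_0(x)=0\}$ it returns to zero infinitely often. This proves (28).

By (D) and (27), up to a set of $Q\times\mu$ measure zero, the inequalities $s_{m,0}(x)>0$ and $s_{m',0}(x)>0$ force $x\in A$ and $F_0(x)=0$. From (28), Fubini's theorem, and stationarity we conclude that, almost surely and for every $i$,

$$s_i(x)\in\{e(1),\dots,e(M)\}\quad\text{a.e. outside the atoms of }\mu.\tag{30}$$

*Step 7. Conclusion.* Consider $\Phi_l=\|\bar s_l-q\|_1$ as a bounded Borel function on $\Omega^{\mathbb Z}$. By (30) and Lemma 3, it is continuous at $Q$-almost every point. Hence $\int\Phi_l\,dQ_n\to\int\Phi_l\,dQ$ along our subsequence (see [4]).

For the realization fixed in Step 3, the triangle inequality gives

$$\|v_n-q\|_1\le\frac1n\sum_{j=1}^n\left\|\frac1l\sum_{i=0}^{l-1}s_{j+i}-q\right\|_1+\frac{2l}n=\int\Phi_l\,dQ_n+\frac{2l}n.$$

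By (17), $\int\Phi_l\,dQ\ge\epsilon_0$ for every $l$, which contradicts (24). Thus (7) holds, and Theorem 1 and Corollary 2 are proved.

### Necessity

Let $0\le a<1$. By continuity, there is $z\ne0$ with $K(z)>0$. Choose $0<p<1$ so small that

$$(1-p)(1-a)K(z)>2p,$$

and let

$$P\{\theta=1,X=0\}=1-p,\qquad P\{\theta=2,X=z\}=p.$$

Then (6) holds and $R^*=0$.

By (1), an observation at $0$ increases $W_{1,n}(z)-W_{2,n}(z)$ by at least $(1-a)K(z)$, whatever class is predicted for it. An observation at $z$ decreases this difference by at most $1+a\le2$. By the strong law of large numbers, the difference tends to infinity almost surely. Hence $\varphi_n(z)\ne2$ for all large $n$, and $v_{2,n}(z)\to0$. The largest vote frequency is at least $1/M$. Therefore, almost surely, $\psi_n(z)\ne2$ and $L_n\ge p$ for all large $n$.

This proves Theorem 2. Corollary 1 follows from Theorems 1 and 2.

## Appendix

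*Lemma 1:* Let $N_n=\eta_1+\dots+\eta_n$, where the $\eta_i$ are martingale differences in a separable Hilbert space and $\|\eta_i\|\le b$. Then

$$E\|N_n\|^2\le b^2n,\qquad E\|N_n\|^4\le9b^4n^2.$$

*Proof:* The first inequality follows from orthogonality. For the second, write

$$\|N_n\|^2=2\sum_{i=1}^n(N_{i-1},\eta_i)+\sum_{i=1}^n\|\eta_i\|^2.$$

The first sum is a real martingale with second moment at most $b^2\sum_iE\|N_{i-1}\|^2\le b^4n^2$. The second sum is at most $b^2n$. Minkowski's inequality completes the proof. ■

*Lemma 2:* Let a Borel kernel satisfy (4), let $A$ be a Borel set, and define $Z_x$ and $B_x$ as in Step 6. Then $\mu(B_x)>0$ for almost every $x\in A$ that is not an atom of $\mu$.

*Proof:* The function $(x,z)\mapsto\mu\{z':K(x-z')=K(x-z)\}$ is Borel, and hence so is $x\mapsto\mu(B_x)$. Suppose that the assertion fails. Then there is a Borel set $A'\subset A$ of positive measure and diameter at most $\rho$ which contains no atoms and on which $\mu(B_x)=0$.

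Choose $x_0,\dots,x_k\in A'$ having the same affine hull as $A'$. Suppose that $z,z'\in A'$ are equally distant from each $x_j$. Then $z-z'$ is orthogonal to all $x_j-x_0$ and belongs to their span, so that $z=z'$. By (4), the map

$$z\mapsto\left(K(x_0-z),\dots,K(x_k-z)\right)$$

is therefore one-to-one on $A'$. Since $\mu(B_{x_j})=0$ for all $j$, it sends almost every point of $A'$ into the countable set $Z_{x_0}\times\dots\times Z_{x_k}$. Thus $A'$ is countable up to a null set. As it contains no atoms, $\mu(A')=0$, a contradiction. ■

The last lemma is an elementary case of the principle that weak convergence to extreme points is strong (see Visintin [15]).

*Lemma 3:* Let $s^{(k)}\to s$ weakly in $\mathcal S$, and let $s(x)\in\{e(1),\dots,e(M)\}$ a.e. outside the atoms of $\mu$. Then $\|s^{(k)}-s\|_1\to0$.

*Proof:* At each atom, weak convergence gives $s^{(k)}(x)\to s(x)$. The contribution of the atoms thus tends to zero by dominated convergence. On their complement $C$,

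$$\int_C|s^{(k)}-s|^2\,d\mu\le2\int_C\left(1-s^{(k)}\cdot s\right)d\mu\to2\int_C\left(1-|s|^2\right)d\mu=0.$$

■
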